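# On Coverage and the Price of Adaptivity in Monte-Carlo Planning for MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The error probability of the anytime planner MaxBRUE decays exponentially in the number of rollouts, but the known exponent is exponentially small in the horizon $H$, even when the MDP has few states. Tying the exponent to coverage instead of tree size, we (i) introduce an anytime planner with exponent $\Omega(\varepsilon^2/(W\log H))$, where $\varepsilon$ is the action gap and $W$ is a weighted coverability coefficient, (ii) prove that this exponent is optimal up to an absolute constant, with $\log H$ being the price of not knowing the gap, and (iii) extend the planner so that, on every transition kernel, its exponent for small $\varepsilon$ is within a factor $O(H^5\log K)$ of the best that can be guaranteed with knowledge of that kernel, $K$ being the number of actions.

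## Introduction

An online planner for a Markov decision process (MDP) is given a simulator and a current state, and must have an action ready whenever it is stopped. Its *simple regret* is the amount by which the value of that action falls short of the value of the best one. For planners that sample by rollouts, the basic question is how fast the probability of a poor recommendation vanishes with the number $n$ of rollouts.

Feldman and Domshlak (2014a) studied this question for MaxBRUE, which acts uniformly at random and performs Bellman backups. With $K$ actions, $B$ outcomes per action, horizon $H$, and gap $\varepsilon$ between the two best actions at the root, their Theorem 1 reads

$$p_{err}\le 3K(3BK)^H\exp\Big(-\frac{\varepsilon^2n}{4K(4BK)^HH^2}\Big).\tag{1}$$

This exponent pays for every branch of the search tree. Yet many branches may lead to the same state, and many others may differ only in events that the agent cannot influence. Adaptive sampling should avoid these costs, but exponential rates make adaptivity delicate. Events of exponentially small probability include long runs of misleading samples, which can make an easy MDP look like a hard one and send the exploration astray. Here we determine what this difficulty costs. Specifically, we:

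- Introduce CoverBRUE, an anytime algorithm that is told only $H$ and $K$. Its exponent is $\Omega(\varepsilon^2/K^H)$ on every MDP, and is inverse-polynomial in $H$ whenever the coverability is polynomial (Theorem 1);
- Prove a matching lower bound, including an unavoidable factor $\log H$ (Theorem 2);
- Extend the algorithm to CoverBRUE+, which competes with the best sampling policy for the unknown dynamics, and show that this is nearly optimal on each transition kernel separately (Theorems 3 and 4).

## Background

Throughout, $c$ and $C$ denote positive absolute constants, $\langle d,g\rangle=\sum_xd(x)g(x)$, $z_+=\max\{z,0\}$, and $\mathcal U$ is the policy that selects actions uniformly.

**MDPs and Models.** A *node* $v=s\langle h\rangle$ is a state with $h$ steps to go, and the nodes with the same $h$ form a *layer*. We consider only nodes reachable from the root $s_0\langle H\rangle$, and $S_h$ is their number on layer $h$. Each node with $h\ge1$ has between $1$ and $K$ actions, where $K\ge2$; dead ends are routed to a zero-reward sink.

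A *pair* $x=(v,a)$ is a node with one of its actions, and $h$ always denotes the layer of the node or pair at hand. An outcome $y$ of $x$ consists of a next node $v_y$ and a reward $R_y\in[0,1]$. It is drawn from a distribution $P_x$ with support size $B_x\le B$. The number of transitions is $N=\sum_xB_x\le2(BK)^H$. Planners sample by rollouts from the root, and $\Delta_n$ is the simple regret after $n$ rollouts.

A *model* $M$ assigns to each pair a sub-probability vector $M_x$ on the support of $P_x$. With the missing probability $\delta_M(x)=1-\sum_yM_x(y)$, a rollout is *lost* and earns nothing more. Inequalities between models are entrywise.

The probabilities that a policy $\pi$ visits $x$ and $v$ under $M$ are $d_M^\pi(x)$ and $d_M^\pi(v)$. The vectors $d_M^\pi$ form the convex hull of those of the deterministic Markov policies, and each is realized by a Markov policy (Puterman 1994). The largest probability of being lost is $\lambda(M)=\max_\pi\langle d^\pi_M,\delta_M\rangle$.

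For a function $g$ on pairs, let $(Mg)(x)=\sum_yM_x(y)\max_ag(v_y,a)$, with the maximum read as $0$ on layer $0$. Let $U_M[g]$ solve the Bellman equation $U=g+MU$. At a root pair, $U_M[g]\le\max_\pi\langle d_M^\pi,g\rangle$. Taking $g(x)=\sum_yM_x(y)R_y$ gives the optimal action values $Q_M$, and we write $Q=Q_P$.

**Coverage.** Let $w_M(v)=\max_\pi d_M^\pi(v)$, and put

$$W(M)=K\sum_vh^2w_M(v),\qquad W=W(P),\qquad \overline W=K\sum_{h=1}^Hh^2\min\{S_h,K^{H-h}\}.$$

The quantity $W$ is a layer-weighted form of the coverability coefficient of Xie et al. (2023). Under any policy, a path to layer $h$ has at most $K^{H-h}$ times its probability under $\mathcal U$. Since $\sum_hh^22^{1-h}=12$, it follows that

$$W\ge K\sum_{h=1}^Hh^2\ge \frac{KH^3}3,\qquad W(M)\le\overline W\le12K^H.\tag{2}$$

The same comparison applies to differences of path probabilities. For $M'\le M$, it gives

$$W(M)\le W(M')+12K^H\max_h\sum_{v\text{ on layer }h}\big(d_M^{\mathcal U}(v)-d_{M'}^{\mathcal U}(v)\big).\tag{3}$$

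The coefficient $W$ can be far below $\overline W$. Suppose that a state has a controlled part with $S_c$ values and a part that evolves on its own, such as the wind in a sailing problem. Then $W\le KH^3S_c$, however large the second part is.

**Earlier Guarantees.** Besides MaxBRUE, anytime planners with exponential rates include BRUE (Feldman and Domshlak 2014b) and MENTS (Xiao et al. 2019). For a prescribed failure probability $\delta$, the bound of MDP-GapE (Jonsson et al. 2020) is of order $(BK)^{H-1}\varepsilon^{-2}(\ln(1/\delta)+BH\ln BK)$ rollouts per root action with gap $\varepsilon$. Leurent and Maillard (2020) study the benefit of merging repeated states.

In reinforcement learning, Xie et al. (2023) and Amortila, Foster, and Krishnamurthy (2024) bound sample complexity through coverability. Wagenmaker and Jamieson (2022) and Al-Marjani, Tirinzoni, and Kaufmann (2023) obtain instance-dependent bounds through optimal sampling designs. These methods are tuned to a prescribed accuracy or confidence, and their bounds carry further logarithmic factors or size-dependent multiples of $\ln(1/\delta)$. Kim, Kim, and Jun (2026) need neither parameter, but take the budget as input. Some of these works also exploit large gaps of individual actions or policies, which we do not. To our knowledge, none gives the anytime exponents or the $\log H$ lower bound in Table 1.

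| Algorithm | Exponent, up to absolute constants | Lower bound |
|---|---|---|
| MaxBRUE | $\varepsilon^2/(KH^2(4BK)^H)$ | — |
| CoverBRUE | $\varepsilon^2/\min\{W\ln 2H,\ \overline W\}$ | $W\ln H$ is necessary |
| CoverBRUE+ | also $\varepsilon^2/(\kappa H^5\ln K)$ | $\kappa$ is necessary on every kernel |

Table 1: Anytime error exponents. The coefficient $\kappa\le W$ is defined in Eq. 10.

## From Trees to Coverage

CoverBRUE retains from MaxBRUE the Bellman backups and the separation between exploration and recommendation. It explores with policies computed for its current model, as in Foster et al. (2021) and Amortila, Foster, and Krishnamurthy (2024). It has three ingredients.

**A cautious model.** As in Zhang, Ji, and Du (2021), the visits to each pair are split into consecutive batches of sizes $1,2,4,\dots$. Before rollout $t$, let $\widehat P_x$ be the empirical distribution of the last completed batch of $x$, and let $k$ be the size of that batch. The model $L=L_t$ is

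$$L_x(y)=\Big(\sqrt{\widehat P_x(y)}-\sqrt{b_t/k}\Big)_+^2,\qquad b_t=4\lceil\ln 12t\rceil,$$

with $L_x=0$ at unvisited pairs. Let $\xi$ be a policy that attains $\lambda(L)$.

**Covering policies.** For a model $M$, let $\sigma(M)$ be a Markov policy $\sigma$ that maximizes $\sum h^2w_M(v)\ln d_M^\sigma(v,a)$, summed over the pairs with $w_M(v)>0$. This is a weighted version of the design of Kiefer and Wolfowitz (1960), whose idea was used for MDPs by Li et al. (2024). With $\mu=d_M^{\sigma(M)}$, first-order optimality gives, for every $\pi$,

$$\sum_xh^2\frac{d_M^\pi(x)^2}{\mu(x)}\le\sum_{x=(v,a)}h^2w_M(v)\frac{d_M^\pi(x)}{\mu(x)}\le W(M).\tag{4}$$

**Pruning and auditing.** Misleading samples can make $W(L)$ much larger than $W$. We therefore prune the model, and spend some rollouts checking whatever resists pruning. For a vector $u\ge0$ indexed by transitions, let

$$L^u_x(y)=L_x(y)e^{-u(x,y)},\qquad \mathrm{cost}^\pi(u)=\sum_{x,y}d_L^\pi(x)L_x(y)u(x,y).$$

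Set $\gamma_0=1/8$, $\gamma_{j+1}=\gamma_j^2/\sqrt K$, and $J=\lceil\log_2(2H+1)\rceil$, so that $\gamma_J=\sqrt K(8\sqrt K)^{-2^J}\le K^{-H}$. For $0\le j\le J$, let $M_j=L^u$, where $u$ solves

$$\underset{u\ge0}{\text{minimize}}\ \ W(L^u)\quad\text{subject to}\quad \mathrm{cost}^\pi(u)\le\gamma_j/H\ \text{ for all deterministic Markov }\pi.$$

The objective is convex, since it is built by sums and maxima from exponentials of linear functions. The constraints bound every coordinate that affects it, and they hold strictly at $u=0$. Thus a minimizer and Lagrange multipliers exist. Normalizing the multipliers gives a mixture of policies $\tau_j$, the *auditor*; if they all vanish, $\tau_j$ is arbitrary. By duality, for all $u\ge0$,

$$\mathrm{cost}^{\tau_j}(u)\le\gamma_j/H\quad\Longrightarrow\quad W(M_j)\le W(L^u).\tag{5}$$

A rollout of $L^u$ arises from one of $L$ by deleting each transition with probability $1-e^{-u}\le u$. Together with Eq. 3, this gives

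$$\lambda(M_j)\le\lambda(L)+\gamma_j/H,\qquad W(L)\le W(M_J)+12.\tag{6}$$

Figure 1 assembles the algorithm. All policies are extended in a fixed way to the nodes that their model does not reach. The model changes only $O(N\ln n)$ times in $n$ rollouts, and the policies need recomputing only then.

> **for** $t=1,2,\dots$ until interrupted **do**
> 1. Form $L=L_t$, and record $Q_L$ at the root pairs.
> 2. Draw $\xi$ or $\sigma(L)$ with probability $1/4$ each. Otherwise draw uniformly from $\sigma(M_0),\tau_0,\dots,\sigma(M_J),\tau_J$.
> 3. Perform one rollout with the drawn policy.
>
> **return** a root action whose recorded values have the largest median

Figure 1: The CoverBRUE algorithm

**Theorem 1** *There are absolute constants $c,C>0$ such that, for every MDP, every $\varepsilon\in(0,1]$, and every $n\ge2$ with $n\ge CH^3N\varepsilon^{-2}\ln n$,* CoverBRUE *satisfies*

$$\mathbb P\{\Delta_n\ge\varepsilon\}\le5e^{-\beta n},\qquad\beta=\frac{c\,\varepsilon^2}{\min\{W\ln 2H,\ \overline W\}}.$$

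*In particular, if every sub-optimal root action has simple regret at least $\varepsilon$, then $p_{err}\le5e^{-\beta n}$ and $\mathbb E\Delta_n\le5He^{-\beta n}$.*

By Eq. 2, this exponent exceeds that of Eq. 1 by a factor $\Omega(KH^2(4B)^H)$ on every MDP with gap at most $1$. For larger gaps one takes $\varepsilon=1$, and the factor is still $\Omega(K(4B)^H)$. As for the condition on $n$, Eq. 1 is vacuous until $n$ exceeds $K4^H\cdot H^3N\varepsilon^{-2}$.

**Proof:** We first complete $L$ to a full transition kernel whose divergence from $P$ reflects only atypical samples. We then show that a large error at the root forces the next rollout to meet this divergence with noticeable probability, and that this cannot happen in many rounds. Put $\eta=\varepsilon/8$.

*Claim 1. Let $\widehat P$ be the empirical distribution of $k$ samples from $P_x$, and let $b>0$. There is a probability vector $T$, depending on the samples, such that $T\ge(\sqrt{\widehat P}-\sqrt{b/k})_+^2$ and*

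$$\mathbb E\exp\big(\tfrac k2\mathrm{KL}(T\|P_x)\big)\le\big(1+(k+1)e^{-b/2}\big)^{B_x}.$$

For a set $G$ of outcomes, let $T_G$ be the probability vector that equals $\widehat P$ on $G$ and is proportional to $P_x$ off $G$. Write $D_G=\mathrm{KL}(T_G\|P_x)$. Choose $G$ to maximize $kD_G-b|G|$, and set $T=T_G$.

Take $y\notin G$ and $G'=G\cup\{y\}$. The ratio $T_G/P_x$ is constant off $G$, and $T_{G'}$ agrees with $T_G$ on $G$. Hence

$$b/k\ge D_{G'}-D_G=\mathrm{KL}(T_{G'}\|T_G)\ge\Big(\sqrt{\widehat P(y)}-\sqrt{T(y)}\Big)^2,$$

which proves the first assertion.

Comparison with the empty set gives $kD_G\ge b|G|$, so $e^{kD_G/2}\le\sum_{G'}e^{kD_{G'}-b|G'|/2}$, where $G'$ now ranges over all sets. For a fixed $G'$, the sample counts on $G'$ take at most $(k+1)^{|G'|}$ values, each with probability at most $e^{-kD_{G'}}$ (Cover and Thomas 2006, Section 11.1). Thus $\mathbb Ee^{kD_{G'}}\le(k+1)^{|G'|}$, and summing over $G'$ proves the claim.

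Fix $n$, and apply Claim 1 to every batch with $b=2\ln(2n^2)$. Let $T_t$ be the model formed by the resulting vectors for the batches used in $L_t$, with $P_x$ at unvisited pairs. For $t>n/8$ we have $b_t\ge b$, and so $L_t\le T_t$.

Claims 2–5 concern one such round, and we drop its index. Put $\ell(x)=\min\{1,\mathrm{KL}(T_x\|P_x)\}$. For the analysis, *mark* each visited pair $x$ independently with probability $\ell(x)$, before its outcome is drawn. Let $F_M^\pi$ be the probability that a rollout of $\pi$ under $M$ receives a mark.

*Claim 2. For every policy $\pi$ and every function $Z$ of the rollout with values in $[0,1]$,*

$$\mathbb E_T^\pi Z\le7(F_P^\pi+\mathbb E_P^\pi Z).$$

*Moreover, if $M\le T$, then $F_M^\pi\le7F_P^\pi$ and $\langle d_M^\pi,\ell\rangle\le7HF_P^\pi$.*

Stop the rollout at its first mark. Since $(1-\ell(x))\mathrm{KL}(T_x\|P_x)\le\ell(x)$, the chain rule bounds the divergence between the laws of the stopped rollout under $T$ and $P$ by $F_T^\pi$. Let $Y=1$ if there is a mark, and $Y=Z$ otherwise. The Donsker–Varadhan inequality gives

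$$2\,\mathbb E_T^\pi Y\le F_T^\pi+\ln\mathbb E_P^\pi e^{2Y}\le\mathbb E_T^\pi Y+(e^2-1)\mathbb E_P^\pi Y.$$

So $\mathbb E^\pi_TY\le7\,\mathbb E^\pi_PY$. This proves the first assertion, and with $Z=0$ it gives $F_T^\pi\le7F_P^\pi$. Summing over the paths to the first mark shows that $F_M^\pi\le F_T^\pi$. Finally, each layer contributes at most $F_M^\pi$ to $\langle d_M^\pi,\ell\rangle$.

*Claim 3. If $M\le L$, then at every root pair*

$$|Q_L-Q|\le H\lambda(M)+5\sqrt{W(M)\,F_M^{\sigma(M)}}.$$

Let $D=|Q_L-Q|$, so that $D\le h$. By Pinsker's inequality, the total variation distance between $T_x$ and $P_x$ is at most $\sqrt{\ell(x)}$. Subtracting the Bellman equations therefore gives $D\le h\sqrt\ell+h\delta_L+LD$. Since $LD\le MD+h(\delta_M-\delta_L)$, we obtain

$$D\le h\sqrt\ell+h\delta_M+MD.\tag{7}$$

Run $\sigma(M)$ under $M$, and write $\mu$ for its visit probabilities and $F$ for its probability of a mark. Given a visit to $x$, let $f(x)$ be the probability that a later pair is marked. Then $m(x)=\ell(x)(1-f(x))$ is the probability that $x$ is the last marked pair. Hence $\langle\mu,m\rangle=F$, and the sum of $\mu f$ over any one layer is at most $F$.

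Let $U=U_M[h\sqrt m+f]$. Note that $f(x)$ is the expectation of $m+f$ at the next pair, counted as $0$ if there is none. Writing $h(m+f)=hm+f+(h-1)f$, we get $h(m+f)\le U$ by induction on $h$.

A second induction shows that $D\le2U+H\,U_M[\delta_M]$. If $f(x)>1/2$, then $D(x)\le h\le2U(x)$. Otherwise $\ell(x)\le2m(x)$, and Eq. 7 provides the induction step.

Finally, by Cauchy–Schwarz and Eq. 4, every $\pi$ satisfies

$$\langle d_M^\pi,h\sqrt m+f\rangle\le\sqrt{W(M)}\Big(\sqrt{\langle\mu,m\rangle}+\sqrt{\langle\mu,f^2/h^2\rangle}\Big)\le(1+\sqrt2)\sqrt{W(M)F},$$

where we used $\sum_hh^{-2}\le2$. The claim follows.

*Claim 4. If $14H^3\sqrt K\,F_P^{\tau_j}\le\gamma_j$, then $W(M_j)\le9W$.*

We exhibit a vector $u$ for Eq. 5. If $\ell(x)=1$, let $u(x,y)=H\ln K$. Otherwise let $u(x,y)=(s_y-1/H)_+$, where $s_y=\ln(T_x(y)/P_x(y))$.

The function $\varphi(s)=s-1+e^{-s}$ is convex and nonnegative, and $\varphi'(1/H)\ge1/(2H)$. Thus $(s-1/H)_+\le2H\varphi(s)$. Also, $\sum_{y:T_x(y)>0}T_x(y)\varphi(s_y)\le\mathrm{KL}(T_x\|P_x)$. In both cases, then, $\sum_yL_x(y)u(x,y)\le2H\sqrt K\,\ell(x)$. By Claim 2,

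$$\mathrm{cost}^{\tau_j}(u)\le14H^2\sqrt K\,F_P^{\tau_j}\le\gamma_j/H.$$

Let $M'$ be $L^u$ with the vectors of the pairs having $\ell(x)=1$ set to zero. Then $M'\le e^{1/H}P$, so $W(M')\le eW$. A path that uses a removed transition has, under $L^u$, at most $K^{-H}$ times its probability under $L$. Eqs. 5 and 3 now give $W(M_j)\le W(L^u)\le eW+12\le9W$, since $W\ge2$.

*Claim 5. Let $\pi$ be the mixture played in the round, and let $q=c_1\varepsilon^2/\min\{W\ln2H,\overline W\}$ for a small absolute constant $c_1$. If $\lambda(L)\le\eta/H$ and $F_P^\pi\le q$, then $|Q_L-Q|\le3\eta$ at all root pairs.*

If the minimum is $\overline W$, apply Claim 3 with $M=L$, using $W(L)\le\overline W$ and $F_L^{\sigma(L)}\le28q$.

Otherwise, for $c_1$ small enough, every policy in Figure 1 has

$$F_P\le4(J+1)q\le\frac{\eta^2}{2625\,W}.$$

By Claim 2, the last term in Claim 3 is then at most $\eta$ for any $M\in\{L,M_0,\dots,M_J\}$ with $W(M)\le15W$. Since $W\ge KH^3/3$, Claim 4 applies to every $j$ with $\gamma_j\ge\eta^2/\sqrt K$. There are two cases.

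- If $\gamma_J\le\eta$, take the first $j$ with $\gamma_j\le\eta$. As $\gamma_0\ge\eta$, the recursion gives $\gamma_j\ge\eta^2/\sqrt K$. So $W(M_j)\le9W$, and $H\lambda(M_j)\le2\eta$ by Eq. 6. Apply Claim 3 with $M=M_j$.
- If $\gamma_J>\eta$, then $W(M_J)\le9W$, and Eq. 6 gives $W(L)\le15W$. Apply Claim 3 with $M=L$.

*Claim 6. Suppose that the mixture $\pi_t$ played in round $t$ follows $\xi$ with probability at least $1/8$, and that the implication of Claim 5 holds for some fixed $q\le\varepsilon/H$ in all rounds $t>n/8$. Then, for $n$ as in the theorem, $\mathbb P\{\Delta_n\ge\varepsilon\}\le5e^{-r}$, where $r=10^{-6}qn$.*

Let $\rho_t$ be rollout $t$, and define

$$X_t=1-\prod_{x\in\rho_t}(1-\ell_t(x)),\qquad Z_t=\min\Big\{1,\sum_{x\in\rho_t}\delta_{L_t}(x)\Big\}.$$

Denote their conditional means given the past by $\bar X_t=F_P^{\pi_t}$ and $\bar Z_t$. Any adapted $Y_t\in[0,1]$ satisfies $\mathbb E[e^{-Y_t}\mid\text{past}]\le e^{-\bar Y_t/2}$, and therefore

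$$\mathbb P\Big\{\sum_{t\le n}\bar Y_t\ge2\sum_{t\le n}Y_t+2r\Big\}\le e^{-r}.\tag{8}$$

Draw the successive outcomes of every pair in advance, so that all batches are independent. A batch of size $k$ is in use only at visits $2k,\dots,4k-1$ of its pair. Hence $\sum_tX_t\le2\Xi$, where $\Xi$ is the sum of $k\,\mathrm{KL}(T\|P_x)$ over all pairs and all batches with $k\le n/2$. By Claim 1 and $N\le n$,

$$\mathbb Ee^{\Xi/2}\le\exp(2nNe^{-b/2})\le e.$$

So $\sum_tX_t\le4r$, except with probability $e^{1-r}$.

At visit $i\ge2$ to $x$, the batch in use has $k>i/4$, and thus

$$\delta_{L_t}(x)\le2\sqrt{b_n/k}\,\sum_y\sqrt{\widehat P_x(y)}\le4\sqrt{b_nB_x/i}.$$

The final bound also holds for $i=1$. There are $Hn$ visits in all, so Cauchy–Schwarz gives $\sum_tZ_t\le8\sqrt{b_nNHn}$. Applying Eq. 8 twice, we find that, with probability at least $1-5e^{-r}$,

$$\sum_t\bar X_t\le10r,\qquad\sum_t\bar Z_t\le16\sqrt{b_nNHn}+2r.\tag{9}$$

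It remains to bound $\lambda(L_t)$ for $t>n/8$. Generate a rollout of $\xi$ under $L_t$ from one under $T_t$ by declaring it lost at $(x,y)$ with probability $1-L_{t,x}(y)/T_{t,x}(y)$. Given a visit to $x$, this has probability $\delta_{L_t}(x)$. Consider the running sum of $\delta_{L_t}$, including the current pair. The probability that it ever exceeds $1$ is at most $\mathbb E^\xi_{T_t}Z_t$, and so is the probability of a loss while it is at most $1$. By Claim 2,

$$\lambda(L_t)\le2\,\mathbb E_{T_t}^\xi Z_t\le14\big(F_P^\xi+\mathbb E_P^\xi Z_t\big)\le112(\bar X_t+\bar Z_t).$$

For $C$ large enough, Eq. 9 thus gives $\sum_{t>n/8}\lambda(L_t)\le n\eta/(8H)$. So at most $n/8$ of these rounds have $\lambda(L_t)>\eta/H$. Likewise, at most $n/8$ rounds have $\bar X_t>q$. In at least $5n/8$ rounds, therefore, all recorded values are within $3\eta$ of $Q$. The same then holds for the medians, and $\Delta_n\le6\eta<\varepsilon$. This proves Claim 6.

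The $q$ of Claim 5 is at most $\varepsilon/H$ by Eq. 2, so Claims 5 and 6 give the tail bound. The remaining assertions follow because $\Delta_n\le H$. ∎

## The Price of Adaptivity

The proof of Claim 5 uses a single index $j$, determined by $\varepsilon$. A planner that is told $\varepsilon$ can give probability $1/4$ to each of $\sigma(M_j)$ and $\tau_j$, and it then has exponent $c\varepsilon^2/W$. Without this knowledge, the factor $\ln H$ cannot be avoided, even if the budget is known. Carpentier and Locatelli (2016) proved a result in the same spirit for bandits, where the price is logarithmic in the number of arms.

**Theorem 2** *Let $K\ge2$, and let $H$ exceed an absolute constant. For every rollout-based planner, even one that is told $n$, there is an MDP with at most $K$ actions, $B=2$, horizon $H$, and gap $\varepsilon\in(0,1]$ on which, for infinitely many $n$,*

$$p_{err}\ge\frac14\exp\Big(-\frac{10^4\,\varepsilon^2n}{W\ln H}\Big).$$

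**Proof:** Let $G=K^k$ be the least power of $K$ that is at least $KH^3$, so that $k\le2+3\log_2H$. Put $I=\lfloor\log_3(H/(3k))\rfloor$, which is at least $\frac12\ln H$ for large $H$. For $1\le i\le I$, let

$$p_i=G^{-3^i},\qquad D_i=k(3^i+i),\qquad m_i=K^{D_i}=G^i/p_i.$$

In the base MDP, rewards are given only at the last step, where every pair pays $0$ or $1$ with equal probability. The two root actions lead to disjoint copies of the following structure.

- There is a chain of $I$ nodes, and a *sink*, which is a path of single-action nodes.
- At chain node $i$, one action advances along the chain, or to the sink if $i=I$. The other action, *gate* $i$, leads to *region* $i$ with probability $p_i$, and to the sink otherwise.
- Region $i$ is a single-action path followed by a complete deterministic $K$-ary tree on layers $D_i,\dots,1$. Its $m_i$ pairs on layer $1$ are its *leaves*.

The construction fits within the horizon because $1+I+D_I\le3k3^I\le H$.

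For a leaf $x$ in region $j$ of either copy, define an alternative MDP by two changes. Raise the mean reward of $x$ to $3/4$, and, in both copies, lower the success probability of every gate $i>j$ to $1/m_i$. The root action leading to $x$ is then uniquely optimal, with gap $\varepsilon=p_j/4$.

In this alternative, the nodes outside the trees contribute at most $5KH^3\le5G$ to $W$. The tree of region $i$, if entered with probability $p$, contributes at most $12pm_i$. Hence

$$W\le5G+24\Big(\sum_{i\le j}G^i+I\Big)\le77G^j.$$

Now run the planner for $n$ rollouts on the base MDP. Some root action is recommended with probability at most $1/2$. A rollout uses at most one gate, so in the copy of that action some gate $j$ is used at most $n/I$ times in expectation. Some leaf $x$ behind it then has at most $np_j/(Im_j)=np_j^2/(IG^j)$ expected visits.

By the chain rule, the divergence between the laws of the observations under the base MDP and under the alternative for $x$ satisfies

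$$\mathrm{KL}\le\frac{np_j^2}{IG^j}+n\max_{i>j}p_i\ln(p_im_i)\le\frac{np_j^2}{IG^j}+np_j^3I\ln G\le\frac{2np_j^2}{IG^j}.$$

The last step uses $I^2\ln G\le G^2\le G^{3^j-j}$. Substituting $p_j=4\varepsilon$ and the bounds on $I$ and $W$ gives $\mathrm{KL}\le5000\,\varepsilon^2n/(W\ln H)$.

The event of an error in the alternative has probability at least $1/2$ under the base MDP. Data processing therefore gives $\mathrm{KL}\ge\frac12\ln(1/p_{err})-\ln2$, which is the stated bound. There are finitely many alternatives, so one of them serves for infinitely many $n$. ∎

## CoverBRUE+: Near-Optimality on Every Kernel

Theorem 2 shows that Theorem 1 is tight as a function of $W$. On particular dynamics, however, a good sampling policy may do much better than $W$ suggests. The quality of the best such policy is

$$\kappa=\min_\sigma\max_\pi\sum_x\frac{d_P^\pi(x)^2}{d_P^\sigma(x)},\tag{10}$$

a layer-summed form of the $L_1$-coverability of Amortila, Foster, and Krishnamurthy (2024). Cauchy–Schwarz and Eq. 4 give $H\le\kappa\le W$.

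The ratio $W/\kappa$ can be exponential. For $H\ge4$, let one root action enter a complete deterministic $K$-ary tree with probability $p=K^{1-H/2}$. Let the other enter a path, each of whose nodes above layer $1$ has an extra action that jumps to each tree node of the next layer with probability $p^2$. All remaining probability goes to a sink. Layer $1$ of the tree has $p^{-2}$ nodes, so $W\ge K^{H/2}$.

Now let $\sigma$ choose uniformly among the $H$ options of entering at the top, jumping at a given layer, or never jumping, and let it act uniformly in the tree. It visits each tree pair with probability at least $p^2/(KH)$, and each other pair with probability at least $1/(2H)$. Any policy has $\sum d_P^\pi(x)^2\le p^2$ on each layer of the tree. Hence $\kappa\le(K+2)H^2$.

To compete with $\kappa$, we use the $L_1$-coverage objective of the same authors. For a deterministic Markov policy $\pi$ and $\theta>0$, let

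$$\psi_\theta(\pi,\mu)=\sum_{x:\,d_L^\pi(x)>0}\frac{d_L^\pi(x)^2}{\mu(x)+\theta d_L^\pi(x)}.$$

This is continuous and convex in $\mu\ge0$. By Kakutani's fixed-point theorem, there are mixtures $\sigma=\sigma_\theta$ and $\nu=\nu_\theta$ of deterministic Markov policies such that

- $\nu$ is supported on maximizers of $\psi_\theta(\cdot\,,d_L^\sigma+d_L^\nu)$, and
- $\sigma$ minimizes $\mathbb E_{\pi\sim\nu}\,\psi_\theta(\pi,d_L^{\sigma'}+d_L^\nu)$ over $\sigma'$.

Here $\nu$ plays the role of the auditor. CoverBRUE+ acts as CoverBRUE with probability $1/2$. Otherwise it draws uniformly from $\mathcal U$ and the policies $\sigma_\theta,\nu_\theta$ with $\theta=2^{-i}$, $0\le i\le\lceil H\log_2K\rceil$.

**Theorem 3** *Theorem 1 holds for* CoverBRUE+ *with*

$$\beta=\frac{c\,\varepsilon^2}{\min\{W\ln2H,\ \overline W,\ \kappa H^5\ln K\}}.$$

**Proof:** The first two terms are handled as before, with $c_1$ halved. There are $O(H\ln K)$ added policies. By Claim 6, it therefore suffices to prove the following: if $L\le T$, $\lambda(L)\le\eta/H$, and every added policy has $F_P\le q'=10^{-7}\eta^2/(H^4\kappa)$, then $|Q_L-Q|\le2\eta$ at the root.

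Let $\zeta=\max_\pi\langle d_L^\pi,\sqrt\ell\rangle$. By Eq. 7 with $M=L$, the error at the root is at most $H\zeta+H\lambda(L)$. Suppose, for a contradiction, that $\zeta>\eta/H$.

Let $\sigma^*$ be a Markov policy attaining Eq. 10, and let $\mu^*=d_P^{\sigma^*}$. We have $\|L_x-P_x\|_1\le\delta_L(x)+2\sqrt{\ell(x)}$. Telescoping over the preceding steps, the $\ell_1$ distance between $d_L^{\sigma^*}$ and $\mu^*$ on any layer is at most $\lambda(L)+2\zeta\le3\zeta$. So the set $Y=\{x:d_L^{\sigma^*}(x)<\mu^*(x)/2\}$ has $\mu^*(Y)\le6H\zeta$.

Put $\Lambda=400\kappa/\zeta$ and $\theta^*=\zeta/(400^2H\kappa)\le1$. Let $\theta$ be the smallest grid value with $\theta\ge\theta^*$, and write $\sigma,\nu$ for its mixtures. By their defining properties,

$$\Psi:=\max_\pi\psi_\theta(\pi,d_L^\sigma+d_L^\nu)\le\mathbb E_{\pi\sim\nu}\,\psi_\theta(\pi,d_L^{\sigma^*}+d_L^\nu).$$

Assign each term on the right to the first of the following classes that contains it.

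1. The pair lies in $X_\pi=\{x:d_L^\pi(x)>14d_P^\pi(x)\}$. Claim 2, with $Z$ the fraction of steps spent in $X_\pi$, gives $d_L^\pi(X_\pi)\le7HF_P^\pi+7d_P^\pi(X_\pi)$. Hence $d_L^\pi(X_\pi)\le14HF_P^\pi$. Each term is at most $d_L^\pi(x)/\theta$, so the class contributes at most $14Hq'/\theta^*\le1$.
2. The pair lies outside $Y$. The term is at most $392\,d_P^\pi(x)^2/\mu^*(x)$, so the class contributes at most $392\kappa$.
3. The pair has $d_P^\pi(x)>\Lambda\mu^*(x)$. The term is at most $14d_P^\pi(x)/\theta\le14d_P^\pi(x)^2/(\Lambda\theta^*\mu^*(x))$, so the class contributes at most $5600H\kappa$.
4. In the remaining case, $x\in Y$ and the term is at most $14\Lambda\mu^*(x)d_L^\pi(x)/d_L^\nu(x)$. After averaging over $\nu$, the class contributes at most $14\Lambda\mu^*(Y)\le33600H\kappa$.

Thus $\Psi\le40000H\kappa$. For a deterministic Markov $\pi$ attaining $\zeta$, Cauchy–Schwarz gives

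$$\zeta^2\le\Psi\,\langle d_L^\sigma+d_L^\nu,\ell\rangle+\Psi\theta\,\langle d_L^\pi,\ell\rangle.$$

If $\theta\le2\theta^*$, then $\Psi\theta\le\zeta/2$, and the last term is at most $\zeta^2/2$. Otherwise $\theta$ is the smallest value of the grid, so $\theta\le K^{-H}$ and $\theta d_L^\pi\le d_L^{\mathcal U}$. In either case, by Claim 2,

$$\zeta^2\le2\Psi\,\langle d_L^\sigma+d_L^\nu+d_L^{\mathcal U},\ell\rangle\le42\Psi Hq'<\eta^2/H^2,$$

a contradiction. ∎

For the converse, fix any state dynamics, with coefficient $\kappa$. Consider the planning problems obtained by giving each pair a Bernoulli reward, independent of the next state, and adding a root action *quit* that leads to a separate path with known rewards. This action ensures that the choice at the root matters. Mixing $\sigma^*$ equally with *quit* shows that all these problems have coefficient at most $2\kappa$. Hence CoverBRUE+ has exponent $\Omega(\varepsilon^2/(\kappa H^5\ln K))$ on all of them.

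**Theorem 4** *Fix any state dynamics, any $0<\varepsilon\le K^{-H}/16$, and any $n$. For every rollout-based planner, even one that knows all three, one of the above problems has*

$$\mathbb P\{\Delta_n\ge\varepsilon\}\ge\tfrac14\exp(-24\varepsilon^2n/\kappa).$$

**Proof:** Let *quit* be worth $H/2+\varepsilon$. In the first problem all Bernoulli means are $1/2$, so every other root action has simple regret $\varepsilon$. By convexity, the planner's expected visit counts in this problem are at most $n\mu$, where $\mu$ is the vector of visit probabilities of some policy for the given dynamics.

Put $\bar\mu=(\mu+d_P^{\mathcal U})/2$. By Eq. 10, some $\pi$ has $\kappa'=\sum_xd_P^\pi(x)^2/\bar\mu(x)\ge\kappa$. In the second problem, raise the mean at each $x$ by

$$g(x)=\frac{2\varepsilon\,d_P^\pi(x)}{\kappa'\,\bar\mu(x)}\le4\varepsilon K^H\le\frac14.$$

Now $\pi$ is worth $H/2+2\varepsilon$, so *quit* has simple regret at least $\varepsilon$.

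A sample at $x$ contributes at most $3g(x)^2$ to the divergence between the two problems, whence $\mathrm{KL}\le6n\langle\bar\mu,g^2\rangle\le24\varepsilon^2n/\kappa$. By the Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2), the probability of not recommending *quit* in the first problem and that of recommending it in the second sum to at least $\frac12e^{-\mathrm{KL}}$. ∎

## Summary

The exponent of anytime Monte-Carlo planning is governed by coverage. In terms of the coefficient $W$, its optimal order is $\varepsilon^2/(W\log H)$. CoverBRUE attains this order, and never falls below order $\varepsilon^2/K^H$. CoverBRUE+ is in addition within a factor $O(H^5\log K)$ of optimal on each transition kernel, for small $\varepsilon$ and in the worst case over rewards.

These guarantees count rollouts, and their absolute constants are large. CoverBRUE solves $O(\log H)$ convex programs at each of its $O(N\ln n)$ model changes, so it gives up the uniformly cheap iterations of MaxBRUE. We do not know how to compute the fixed points of CoverBRUE+ efficiently, nor what the best power of $H$ in Theorem 3 is. Neither algorithm has been evaluated empirically.
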